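# Tilt Stability on Riemannian Manifolds: An Elementary Proof of the Corrected Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Chao state that six conditions on a lower semicontinuous function on a finite-dimensional Riemannian manifold are equivalent, with matching moduli. The conditions concern variational strong convexity, uniform quadratic growth, strong monotonicity, strong metric regularity, tilt stability, and the generalized Hessian; the last two include prox-regularity. As printed, the theorem needs three corrections. The monotonicity condition requires a regular subgradient, the metric regularity condition requires a local minimizer, and the Hessian must be truncated at a level where prox-regularity holds. We show by examples that none of these can be omitted, and we give a short proof of the corrected theorem, with exact moduli and without subdifferential continuity. The proof quotes no Euclidean result on tilt stability or variational convexity. Its deepest ingredient is Rademacher's theorem.

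**Keywords:** Riemannian tilt stability, variational convexity, prox-regularity, generalized Hessian

**MSC Classification:** 49J52, 49J53, 90C31

## 1 Introduction

Let $\bar x$ be a local minimizer of a lower semicontinuous (lsc) function $f:M\to\mathbb R\cup\{\infty\}$ on a finite-dimensional Riemannian manifold. For a small vector $v\in T_{\bar x}M$, consider the tilted problem

$$\min_{x\in U}\ f(x)-\langle v,\exp_{\bar x}^{-1}(x)\rangle \tag{1.1}$$

on a neighborhood $U$ of $\bar x$. Tilt stability asks that (1.1) have a unique solution, Lipschitz continuous in $v$ and equal to $\bar x$ at $v=0$. The main result of Shi and Chao [1, Theorem 3.5] compares this property with five others. Their proof transfers each condition to $T_{\bar x}M$ and then invokes theorems of Rockafellar [2, 3] and Gfrerer [4], which carry the analytic work.

Our purpose is to prove the whole equivalence directly, including its Euclidean part. The statement in [1] is false as printed, and we repair three of its conditions.

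- Strong monotonicity must be accompanied by the requirement that $0$ be a *regular* subgradient at $\bar x$.
- Strong metric regularity must be accompanied by local minimality of $\bar x$.
- The truncation level of the generalized Hessian must be one at which the prox-regularity inequality holds.

Without its repair, each of these three conditions implies none of the other five (Appendix A). Each repair follows from any one of the three unchanged conditions. Thus every valid implication of [1, Theorem 3.5] is retained, and no standing hypothesis is added.

The proof is one cycle of five implications, followed by one computation for the Hessian. The main simplification is to work throughout with the graph of the solution map of (1.1). A single auxiliary minimization shows that this graph has no proper local extension that is monotone, even after a linear shift. This identifies it at once with the truncated subdifferential of $f$ and with the subdifferential of an explicit strongly convex minorant. Since the cycle loses nothing in the constants, adding a quadratic then reduces the Hessian criterion to a calculation with the graph of a Lipschitz map.

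The closest earlier work is as follows.

**Proofs under subdifferential continuity.** Poliquin and Rockafellar [5] introduced tilt stability and proved the Hessian criterion for prox-regular, subdifferentially continuous functions. Drusvyatskiy and Lewis [6] related it to strong metric regularity and quadratic growth at a local minimizer, using the theorem of [5] as an input. Drusvyatskiy, Mordukhovich and Nghia [7] simplified the proof of the Hessian criterion. Their argument keeps subdifferential continuity and uses a coderivative criterion for metric regularity.

**Proofs without subdifferential continuity.** Rockafellar [2, 3] proved the equivalence of variational convexity, uniform growth, and local monotonicity at a regular subgradient; see also the restatement in [4, Theorem 2.7]. Building on this, Gfrerer [4] developed attentive coderivatives and subspace containing derivatives and obtained the remaining characterizations. The recent treatment by Benko and Rockafellar [8, Section 2] starts from these theorems. Our proof needs none of these results, and it uses no coderivative criterion, subspace containing derivative, or theory of Moreau envelopes of prox-regular functions. The first two repairs above restore hypotheses already present in [2] and [6].

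**Origin of the tools.** The individual devices are known, and our contribution is the short route through them. Lemma 3.2 is essentially the argument of [6, Proposition 3.1], which also appears in the proof of [8, Theorem 2.4]. Lemma 3.3 combines the value function of the tilted problem [5, 8] with the classical duality between smoothness and strong convexity [9, Proposition 12.60] and with Minty's resolvent argument [10]. Constructing the convex model as a supremum of minorants is due to Rockafellar [2]. To our recollection, that paper also exploits the regular subgradient through radial perturbations. Quadratic shifts are used in [7] and [4], and normals obtained from Jacobians underlie [11].

Section 2 fixes notation. Section 3 contains the definitions and the proof, and Section 4 concludes. The counterexamples are in Appendix A.

## 2 Preliminaries

### 2.1 Riemannian geometry

Fix $\bar x\in M$ and put $E:=T_{\bar x}M$, with norm $|\cdot|$. Let $B_\delta\subset E$ be the closed ball of radius $\delta$ about $0$. Let $O\subset E$ be an open ball about $0$ on which $\exp_{\bar x}$ is a diffeomorphism. The map

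$$\Phi(x,\xi):=\big(s,\ D\exp_{\bar x}(s)^*\xi\big),\qquad s=\exp_{\bar x}^{-1}(x),\quad \xi\in T_xM,$$

is a homeomorphism from the part of $TM$ over $\exp_{\bar x}(O)$ onto $O\times E$. In these coordinates the metric tensor is continuous and equals the identity at $0$. Hence the Riemannian distance satisfies

$$\frac{d(\exp_{\bar x}s,\exp_{\bar x}s')}{|s-s'|}\to1\qquad\text{as } s,s'\to0,\ s\ne s'. \tag{2.1}$$

### 2.2 Variational analysis

Let $g$ be an lsc function on an open subset of $E$, finite at $s$. A vector $v$ is a *regular subgradient*, written $v\in\widehat\partial g(s)$, if
$$g(y)\ge g(s)+\langle v,y-s\rangle+o(|y-s|).$$
The *limiting subdifferential* $\partial g(s)$ consists of the limits of vectors $v_k\in\widehat\partial g(s_k)$ with $s_k\to s$ and $g(s_k)\to g(s)$. On $M$ one sets $\widehat\partial_Rf(x):=\widehat\partial(f\circ\exp_x)(0)$ and obtains $\partial_Rf$ by the same limiting process in $TM$. The truncation $\partial_{R,\rho}f$ keeps only the pairs $(x,\xi)$ with $f(x)<\rho$.

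A vector $n$ is a *regular normal* to a set $A$ at $a\in A$ if $\langle n,a'-a\rangle\le o(|a'-a|)$ for $a'\in A$. The cone $N_A(a)$ consists of the limits of regular normals at points of $A$ tending to $a$.

For $\sigma\in\mathbb R$, a set $A\subset E\times E$ is *$\sigma$-monotone* if
$$\langle v'-v,s'-s\rangle\ge\sigma|s'-s|^2\qquad\text{for all }(s,v),(s',v')\in A.$$
A statement about sets holds *near the origin* if it holds after intersecting them with some neighborhood of the origin.

We use four textbook facts; see [9].

**(F1)** If $p$ is $C^1$, then $\partial(g+p)=\partial g+\nabla p$. At a local minimizer $s$ of $g+p$ with finite value, $-\nabla p(s)\in\partial g(s)$.

**(F2)** If $h$ is lsc and $h-\frac\sigma2|\cdot|^2$ is convex on an open ball containing $s$, then each $v\in\partial h(s)$ satisfies $h(y)\ge h(s)+\langle v,y-s\rangle+\frac\sigma2|y-s|^2$ on that ball.

**(F3)** If $\nabla\varphi$ is $L$-Lipschitz on a ball, then $\varphi(u)\le\varphi(v)+\langle\nabla\varphi(v),u-v\rangle+\frac L2|u-v|^2$ there.

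**(F4)** A Lipschitz map $S$ on an open ball is differentiable almost everywhere (Rademacher). If $\|DS\|\le L$ almost everywhere, then $S$ is $L$-Lipschitz.

## 3 Riemannian Tilt Stability

Throughout, $f$ is lsc and $0\in\partial_Rf(\bar x)$. We subtract a constant so that $f(\bar x)=0$. For $\rho>0$, put

$$g:=f\circ\exp_{\bar x}\ \text{ on }O,\qquad \Gamma_\rho:=\{(s,v)\mid v\in\partial g(s),\ g(s)<\rho\}.$$

We begin by reproving the change of coordinates in [1, Proposition 3.2].

**Lemma 3.1** (normal coordinates) *Over $\exp_{\bar x}(O)$, the map $\Phi$ carries $\operatorname{gph}\partial_Rf$ onto $\operatorname{gph}\partial g$, and hence $\operatorname{gph}\partial_{R,\rho}f$ onto $\Gamma_\rho$. The same holds for any lsc function in place of $f$.*

*Proof* Let $x=\exp_{\bar x}(s)$ and $J=D\exp_{\bar x}(s)$. The map $\tau=\exp_x^{-1}\circ\exp_{\bar x}$ is a diffeomorphism near $s$, with $\tau(y)=J(y-s)+o(|y-s|)$. Substituting $e=\tau(y)$ shows that
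$$f(\exp_xe)\ge f(x)+\langle\xi,e\rangle_x+o(|e|_x)$$
is equivalent to
$$g(y)\ge g(s)+\langle J^*\xi,y-s\rangle+o(|y-s|).$$
So $\Phi$ matches regular subgradients. It is a homeomorphism and $f(x)=g(s)$, so it also matches their limits. □

In particular $(0,0)\in\Gamma_\rho$. The localizations, localized inverses and inequalities of [1, Definitions 8–15] are all defined through $\exp_{\bar x}$ and $\Phi$. By Lemma 3.1 they take the forms below. Write

$$q^\sigma_{s,v}(y):=g(s)+\langle v,y-s\rangle+\tfrac\sigma2|y-s|^2 .$$

**Definition 1** (stability properties) Let $\sigma>0$.

- **(C$_\sigma$)** *Variational strong convexity.* There are $\rho>0$ and an lsc function $h$ with the following properties. Near $0$, we have $h\le g$ and $h-\frac\sigma2|\cdot|^2$ is convex. Near the origin, $\operatorname{gph}\partial h=\Gamma_\rho$, and $h(s)=g(s)$ at the pairs $(s,v)$ of this common graph.
- **(Q$_\sigma$)** *Uniform quadratic growth.* There are $\rho,\varepsilon>0$ such that
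$$g(y)\ge q^\sigma_{s,v}(y)\qquad\text{whenever }(s,v)\in\Gamma_\rho\text{ and }s,v,y\in B_\varepsilon. \tag{3.1}$$
- **(M$_\sigma$)** *Local strong monotonicity.* Some $\Gamma_\rho$ is $\sigma$-monotone near the origin.
- **(R$_\sigma$)** *Strong metric regularity.* For some $\rho>0$ and some neighborhood $U$ of $0$, the map $R(v):=\{s\in U\mid(s,v)\in\Gamma_\rho\}$ is single-valued and $\sigma^{-1}$-Lipschitz near $0$.
- **(T$_\sigma$)** *Tilt stability.* For some neighborhood $U$ of $0$, the map $S_U(v):=\operatorname{argmin}_{s\in U}\{g(s)-\langle v,s\rangle\}$ is single-valued and $\sigma^{-1}$-Lipschitz near $0$, and $S_U(0)=0$.

A property holds if it holds for some $\sigma>0$. Its *modulus* is then the supremum of these $\sigma$ in the first three cases, and the infimum of $\sigma^{-1}$ in the last two.

By (2.1), measuring Lipschitz continuity with the Riemannian distance changes neither the last two properties nor their moduli. A function $h$ as in (C$_\sigma$) passes between $E$ and $M$ by restriction to a small closed ball and extension by $\infty$.

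**Definition 2** (prox-regularity and admissible levels) A level $\rho>0$ is *admissible* if (3.1) holds with $\sigma=-r$ for some $r\ge0$ and $\varepsilon>0$. The function $f$ is *prox-regular* at $(\bar x,0)$ if an admissible level exists.

Let $\rho$ be admissible. Then every smaller positive level is admissible. Adding two instances of (3.1) shows that $\Gamma_\rho$ is $(-r)$-monotone near the origin. Taking $(s,v)=(0,0)$ gives $0\in\widehat\partial g(0)$. Taking $y=0$ gives

$$g(s)\le\langle v,s\rangle+\tfrac r2|s|^2\qquad\text{for }(s,v)\in\Gamma_\rho\text{ near the origin}. \tag{3.2}$$

The right side tends to $0$, so any two admissible levels give the same set $\Gamma_\rho$ near the origin (compare [12, Proposition 2.3]).

**Definition 3** (generalized Hessian) We write $z\in\partial^2_{R,\rho}f(\bar x|0)(w)$ if $(z,-w)\in N_{\Gamma_\rho}(0,0)$. The *modulus* $\mu$ of this Hessian is the supremum of the $\sigma\in\mathbb R$ such that

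$$\langle z,w\rangle\ge\sigma|w|^2\qquad\text{whenever }z\in\partial^2_{R,\rho}f(\bar x|0)(w). \tag{3.3}$$

The Hessian is *positive definite* if $\mu>0$. If $\mu$ is finite, then (3.3) also holds with $\sigma=\mu$.

**Remark 1** We follow the standard conventions where the displayed definitions in [1] omit them. Function values converge in the definition of limiting subgradients, subgradients are localized in prox-regularity, and $S_U(0)=0$. The factor $\frac12$ in (3.1) agrees with [1, (3.21)]. Moduli are exact bounds over all neighborhoods and need not be attained. For example, $\frac12s^2+s^3$ satisfies (3.3) with $\sigma=1$ but does not satisfy (Q$_1$).

The next four results concern an arbitrary lsc function $g$ on $O$ with $g(0)=0$ and $0\in\partial g(0)$.

**Lemma 3.2** (unique stationary points are minimizers) *Let $0$ be a local minimizer of $g$. Suppose that, for some $\rho>0$ and some neighborhood $U$ of $0$, the set $R(v)=\{s\in U\mid(s,v)\in\Gamma_\rho\}$ has at most one element for all small $v$. Then there is a closed ball $B$ about $0$ such that $R(v)=S_B(v)\ne\emptyset$ for all small $v$.*

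*Proof* Choose $B$ inside an open subset of $U$ on which $g\ge0$. Every zero of $g$ in $B$ is a local minimizer, so it belongs to $R(0)=\{0\}$.

The set $S_B(v)$ is nonempty, and each of its points satisfies $g(s)\le\langle v,s\rangle$. As $v\to0$, every cluster point of these minimizers is a zero of $g$, by lower semicontinuity, and is therefore $0$. For small $v$, they are thus all interior to $B$ and satisfy $g(s)<\rho$. By (F1), $S_B(v)\subset R(v)$. Equality follows because $R(v)$ has at most one element. □

**Lemma 3.3** (the graph of the solution map) *Assume* (T$_\sigma$)*, with solution map $S$ on a small open ball $V$ about $0$. Put $\Sigma:=\{(S(v),v)\mid v\in V\}$.*

(a) *There is $\delta>0$ such that $g(y)\ge q^\sigma_{S(v),v}(y)$ for all $y,v\in B_\delta$.*

(b) *Let $A\subset E\times E$ and $r\ge0$. If, near the origin, $A$ contains $\Sigma$ and is $(-r)$-monotone, then $A=\Sigma$ near the origin.*

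*Proof* After shrinking $V$, we may assume that $S=S_B$ for a closed ball $B$ about $0$. The function
$$\varphi(v):=\max_{y\in B}\{\langle v,y\rangle-g(y)\}$$
is finite and convex on $E$, and $\varphi\ge0=\varphi(0)$. For $u,v\in V$, testing each maximum with the other maximizer gives
$$0\le\varphi(u)-\varphi(v)-\langle S(v),u-v\rangle\le\langle S(u)-S(v),u-v\rangle .$$
Hence $\nabla\varphi=S$ on $V$.

(a) For small $y$ and $v$, put $s=S(v)$ and $u=v+\sigma(y-s)$. Then $y\in B$ and $u\in V$. By (F3) and the identity $\varphi(v)=\langle v,s\rangle-g(s)$,
$$g(y)\ge\langle u,y\rangle-\varphi(u)\ge\langle u,y\rangle-\varphi(v)-\langle s,u-v\rangle-\tfrac1{2\sigma}|u-v|^2=q^\sigma_{s,v}(y).$$

(b) Fix $\lambda>r$. Given $(s,v)\in A$, put $z=v+\lambda s$, and let $u$ minimize $\lambda\varphi+\frac12|\cdot-z|^2$ over $E$. Comparison with the point $0$ gives $|u-z|\le|z|$, so $|u|\le2|z|$.

If $(s,v)$ is close enough to the origin, it follows that $u\in V$, and that both $(s,v)$ and $(S(u),u)$ lie in the $(-r)$-monotone part of $A$. Stationarity of $u$ reads $u+\lambda S(u)=v+\lambda s$. Therefore
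$$-r|S(u)-s|^2\le\langle u-v,S(u)-s\rangle=-\lambda|S(u)-s|^2 .$$
This forces $s=S(u)$, and then $u=v$. □

**Proposition 3.4** (equivalence with a common constant) *For each $\sigma>0$, the following are equivalent:*

(a) (C$_\sigma$);

(b) (Q$_\sigma$);

(c) (M$_\sigma$) *holds and $0\in\widehat\partial g(0)$;*

(d) (R$_\sigma$) *holds and $0$ is a local minimizer of $g$;*

(e) (T$_\sigma$) *holds and an admissible level exists.*

*When they hold, $\Gamma_\rho=\Sigma$ near the origin for every admissible $\rho$.*

*Proof* **(a) ⇒ (b).** For $(s,v)\in\Gamma_\rho$ near the origin and $y$ near $0$, (F2) and $h(s)=g(s)$ give $g(y)\ge h(y)\ge q^\sigma_{s,v}(y)$.

**(b) ⇒ (c).** Adding two instances of (3.1) gives (M$_\sigma$). The instance $(s,v)=(0,0)$ gives $0\in\widehat\partial g(0)$.

**(c) ⇒ (d).** Let $\Gamma_\rho\cap(B_\varepsilon\times B_\varepsilon)$ be $\sigma$-monotone, with $B_\varepsilon\subset O$. Since $0\in\widehat\partial g(0)$, there is $\delta\in(0,\varepsilon/2)$ such that $g>-\varepsilon\delta/2$ on $B_{2\delta}$. Consider the $C^1$ penalty
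$$p(y):=\frac{\varepsilon}{2\delta}\max\{|y|-\delta,0\}^2 .$$
It vanishes on $B_\delta$ and equals $\varepsilon\delta/2$ on the boundary of $B_{2\delta}$. On $B_{2\delta}$ it satisfies $|\nabla p(y)|\le\varepsilon$ and $\langle\nabla p(y),y\rangle\ge0$.

Let $s$ minimize $g+p$ over $B_{2\delta}$. Since $g(s)+p(s)\le0$, the point $s$ is interior and $g(s)\le0$. By (F1), $(s,-\nabla p(s))\in\Gamma_\rho$. Monotonicity between this pair and $(0,0)$ gives
$$\sigma|s|^2\le-\langle\nabla p(s),s\rangle\le0 .$$
So $s=0$, and hence $g\ge0$ on $B_\delta$.

Now take $U=B_\varepsilon$. By monotonicity and the Cauchy–Schwarz inequality, $|s'-s|\le\sigma^{-1}|v'-v|$ whenever $v,v'\in B_\varepsilon$, $s\in R(v)$ and $s'\in R(v')$. In particular, Lemma 3.2 applies and shows that $R(v)\ne\emptyset$ for small $v$. This proves (R$_\sigma$).

**(d) ⇒ (e).** By Lemma 3.2, $S_B=R$ near $0$, which gives (T$_\sigma$). Moreover, every $(s,v)\in\Gamma_\rho$ near the origin has $s=S_B(v)$. This is (3.1) with $\sigma=0$, so $\rho$ is admissible.

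**(e) ⇒ (a).** Let $\rho$ be any admissible level. Since $g(S(v))\le\langle v,S(v)\rangle$ and $S(v)\to0$ as $v\to0$, (F1) gives $\Sigma\subset\Gamma_\rho$ near the origin. By Lemma 3.3(b), $\Gamma_\rho=\Sigma$ near the origin.

With $\delta$ from Lemma 3.3(a), define
$$h:=\sup_{|v|\le\delta}q^\sigma_{S(v),v}.$$
Then $h$ is lsc, $h\le g$ on $B_\delta$, and $h-\frac\sigma2|\cdot|^2$ is a supremum of affine functions. For small $v$ and $s=S(v)$,
$$g(s)=q^\sigma_{s,v}(s)\le h(s)\le g(s).$$
Thus $h(s)=g(s)$, and $q^\sigma_{s,v}$ touches $h$ from below at $s$, so $v\in\partial h(s)$. The set $\operatorname{gph}\partial h$ therefore contains $\Sigma$ near the origin, and it is monotone by (F2). Lemma 3.3(b) now gives $\operatorname{gph}\partial h=\Sigma=\Gamma_\rho$ near the origin. □

**Proposition 3.5** (the modulus of the Hessian) *Let $\rho$ be admissible. Let $m$ be the supremum of the $\sigma\in\mathbb R$ for which $\Gamma_\rho$ is $\sigma$-monotone near the origin. Then $\mu=m$.*

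*Proof* **Reduction.** Replace $g$ by $g+\frac t2|\cdot|^2$, where $t>r$ and $r$ is as in Definition 2. By (F1) and (3.2), this replaces $\Gamma_\rho$, near the origin, by its image under the shear $(s,v)\mapsto(s,v+ts)$. The shear transforms normals by $(z,-w)\mapsto(z+tw,-w)$. Hence both $m$ and $\mu$ increase by $t$. Expanding the square shows that the new function satisfies (3.1) at level $\rho$ with constant $t-r>0$.

By Proposition 3.4, we may therefore assume that $m>0$ and that $\Gamma_\rho=\Sigma$ near the origin, where the solution map $S$ is Lipschitz.

**Proof that $\mu\ge m$.** Let $0<\sigma<m$. Let $(z,-w)$ be a regular normal to $\Sigma$ at $(S(v),v)$, with $v$ small. For small $e\in E$, put $\Delta=S(v+e)-S(v)$. Monotonicity gives $\langle e,\Delta\rangle\ge\sigma|\Delta|^2$, which is equivalent to $|e-2\sigma\Delta|\le|e|$. Consequently
$$\langle z-2\sigma w,e\rangle=\langle z,e-2\sigma\Delta\rangle+2\sigma\big(\langle z,\Delta\rangle-\langle w,e\rangle\big)\le|z|\,|e|+o(|e|).$$
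The direction of $e$ is arbitrary, so $|z-2\sigma w|\le|z|$. Squaring gives $\langle z,w\rangle\ge\sigma|w|^2$. This inequality passes to limiting normals, so $\mu\ge\sigma$.

**Proof that $m\ge\mu$.** Let $0<\sigma<\mu$. Wherever $S$ is differentiable, $(z,-DS(v)^*z)$ is a regular normal to $\Sigma$ at $(S(v),v)$ for every $z$.

Suppose that $\|DS(v_k)\|>\sigma^{-1}$ along a sequence $v_k\to0$. Choose unit vectors $z_k$ with $|DS(v_k)^*z_k|>\sigma^{-1}$. The derivatives are bounded, so a subsequence yields $(z,-w)\in N_\Sigma(0,0)$ with $|z|=1$ and $|w|\ge\sigma^{-1}$. Then $\langle z,w\rangle\le|w|\le\sigma|w|^2$, which contradicts $\sigma<\mu$.

By (F4), $S$ is therefore $\sigma^{-1}$-Lipschitz near $0$. Proposition 3.4 gives (M$_\sigma$) at some level, which we may lower to an admissible one. Hence $m\ge\sigma$. □

We can now state and prove the corrected form of [1, Theorem 3.5].

**Theorem 3.6** (equivalent forms of Riemannian tilt stability) *Let $M$ be a finite-dimensional Riemannian manifold, let $f:M\to\mathbb R\cup\{\infty\}$ be lsc, and let $0\in\partial_Rf(\bar x)$. For each real $\kappa\ge0$, with $1/0:=\infty$, the following are equivalent.*

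(i) *$f$ is variationally strongly convex at $(\bar x,0)$ with modulus $1/\kappa$.*

(ii) *$f$ has uniform quadratic growth at $\bar x$ with modulus $1/\kappa$.*

(iii) *$0\in\widehat\partial_Rf(\bar x)$, and the truncated subdifferential is locally strongly monotone at $(\bar x,0)$ with modulus $1/\kappa$.*

(iv) *$\bar x$ is a local minimizer, and the truncated subdifferential is strongly metrically regular at $(\bar x,0)$ with modulus $\kappa$.*

(v) *$f$ is prox-regular at $(\bar x,0)$, and $\bar x$ is a tilt stable minimizer with modulus $\kappa$.*

(vi) *$f$ is prox-regular at $(\bar x,0)$, and $\partial^2_{R,\rho}f(\bar x|0)$ is positive definite with modulus $1/\kappa$ for some, equivalently every, admissible level $\rho$.*

*Proof* By Proposition 3.4, the properties in (i)–(v) hold in normal coordinates for exactly the same constants $\sigma>0$. Together with (2.1), this proves their equivalence, including the moduli.

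Conditions (iii) and (vi) each imply prox-regularity, which in turn implies $0\in\widehat\partial_Rf(\bar x)$. So it suffices to compare their moduli for a prox-regular $f$. Lowering the level only shrinks $\Gamma_\rho$, and any two admissible levels give the same set near the origin. Thus (iii) says that $m=1/\kappa$, while (vi) says that $\mu=1/\kappa$. Proposition 3.5 completes the proof. □

The corresponding form of [1, Theorem 3.6] follows at once. Recall that $f$ is *subdifferentially continuous* at $(\bar x,0)$ if $g(s)\to0$ as $(s,v)\to(0,0)$ within $\operatorname{gph}\partial g$.

**Corollary 3.7** (the subdifferentially continuous case) *If $f$ is also subdifferentially continuous at $(\bar x,0)$, then Theorem 3.6 holds with the untruncated subdifferential and generalized Hessian, and with no reference to levels.*

*Proof* Every $\Gamma_\rho$ coincides with $\operatorname{gph}\partial g$ near the origin. □

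## 4 Conclusions

With three necessary corrections, the six characterizations of Riemannian tilt stability follow, with their exact moduli, from elementary minimization arguments and Rademacher's theorem. The manifold enters only through Lemma 3.1 and (2.1). Subdifferential continuity is unnecessary because the minimizers used in the proof are compared with $\bar x$, so their function values automatically fall below the truncation level.

## Appendix A Counterexamples

In each example, $M$ is a Euclidean space and $\bar x=0$. Each function satisfies one condition of [1, Theorem 3.5] as printed and violates the other five.

**Example A.1** (condition (iii) needs a regular subgradient) Let $f(s)=s^2$ for $s\ge0$ and $f(s)=s$ for $s<0$. Then $\partial f(0)=\{0,1\}$ and $\widehat\partial f(0)=\emptyset$. Near the origin, $\operatorname{gph}\partial f$ is the ray $\{(s,2s)\mid s\ge0\}$, which is strongly monotone with modulus $2$. However, $0$ is not a local minimizer, $f$ is not prox-regular at $(0,0)$, and negative numbers have no preimage under $\partial f$.

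**Example A.2** (condition (iv) needs a minimizer) For $f(s)=-s^2$, the map $\partial f(s)=-2s$ is strongly metrically regular with modulus $\frac12$. But $0$ is a strict maximizer, $\partial f$ is strictly decreasing, and the Hessian is negative.

Both functions are continuous, so these two corrections are also needed in Corollary 3.7.

**Example A.3** (condition (vi) needs an admissible level) Let $L=\mathbb R\times\{0\}$, and let $a_1,a_2,\dots$ be distinct points forming a dense subset of $\mathbb R^2\setminus L$. Define
$$f=0\ \text{ on }L,\qquad f(a_j)=2-\tfrac1j,\qquad f=2\ \text{ elsewhere}.$$
For $0\le c<2$, the set $\{f\le c\}$ is the union of $L$ and a finite set. Hence $f$ is lsc.

Since $f\ge1$ off $L$, we have $\Gamma_1=L\times L^\perp$, and (3.1) holds at level $1$ with $\sigma=0$ and $\varepsilon=\frac12$. So $f$ is prox-regular at $(0,0)$.

On a punctured neighborhood of $a_j$ we have $f\ge2-\frac1{j+1}>f(a_j)$, so $\widehat\partial f(a_j)=\mathbb R^2$. It follows that $\Gamma_2$ is dense in $\mathbb R^2\times\mathbb R^2$. A dense set has no nonzero regular normals, so $N_{\Gamma_2}(0,0)=\{0\}$. Thus (3.3) holds at level $\rho=2$ for every $\sigma$.

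Nevertheless, $f$ is constant on $L$, and $L\times\{(0,0)\}\subset\Gamma_\rho$ for every $\rho>0$. Hence (i)–(v) all fail.
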